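\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\def\gH{{\mathcal{H}}}
\def\gX{{\mathcal{X}}}
\def\gP{{\mathcal{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\rall}{r_{\mathrm{all}}}
\newcommand{\rgrp}{r_{\mathrm{grp}}}
\newcommand{\rest}{r_{\mathrm{est}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Sharp No-Free-Fairness: The Minimax Price of a Bounded Risk Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, how much data is needed to learn an accurate classifier whose group error rates are within a factor $1+\gamma$ of one another. This replaces the one-sided No-Free-Fairness theorem for algorithms of Than (2026) by matching upper and lower bounds. First, we show that distribution-free fairness with tolerance $\gamma_n$ is compatible with consistency exactly when $n\gamma_n^2\to\infty$. Second, we find the minimax cost of fair learning on noise-free tasks, jointly in the sample size, VC dimension, number and mass of the groups, confidence and tolerance. For two groups of mass at least $p$, VC dimension $d$, constant confidence and $\gamma\le1$, reaching error $\nu$ takes $\Theta\big((d+\sqrt d/\gamma)/(p\nu)\big)$ samples. It takes $\Theta\big(d/(p\gamma\nu)\big)$ if the groups are not disclosed to the learner. Third, we find the sample complexity at every level of model misspecification, where the dependence on the tolerance changes from $1/\gamma$ to $1/\gamma^2$. The lower bounds cover improper and randomized learners, and no logarithmic gaps remain. In particular, for VC classes the price of relative fairness is polynomial rather than exponential.
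\end{abstract}

\section{Introduction}

An accurate classifier can still fail ten times as often on one group as on another. Most statistical guarantees for fair learning bound the \emph{difference} between group error rates \cite{woodworth,agarwal,hou}, and so say little about this situation. Constraints on the \emph{ratio} do address it \cite{celis19,celis21}, but their statistical price is less well understood. We ask three questions:

\begin{enumerate}
\item[Q1.] \emph{Can a learner control the risk ratio on every task and still be consistent?}
\item[Q2.] \emph{When a perfect rule exists, how much accuracy does a given bound on the ratio cost?}
\item[Q3.] \emph{How does the answer change when the model class contains no perfect rule?}
\end{enumerate}

The closest work is that of Than \cite{than}. Its central theorem states that every learner has a realizable task on which the floored ratio $\varepsilon_S=a_{\bar b}/\max\{a_b,c\}$ of two group errors has mean at least $1/4$, and on which the mean error is at least $c(1-p_b)\E[\varepsilon_S]$. From this it argues that relative fairness conflicts with consistency and may need exponentially many samples. However, a perfectly fair rule has ratio $1$, so a lower bound of $1/4$ does not exhibit unfairness. The bound also does not depend on the model class, and no learner is given to match it. \textbf{The trade-off between the risk ratio, the error and the sample size was therefore left undetermined.}

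We determine it for binary classification, along the three axes of \cite{than}.

\begin{itemize}
\item \textit{Tasks (Theorem~\ref{thm:task}).} One learner can be fair on all tasks at all sample sizes while converging to the best fair cost. This is possible if and only if the tolerance shrinks more slowly than $n^{-1/2}$.

\item \textit{Algorithms (Theorems~\ref{thm:alg} and~\ref{thm:hidden}).} Our main result gives the minimax cost of fairness on realizable tasks. It has three terms, for learning the population, learning the rarest group, and \emph{estimating the learner's own error} on that group. The last term scales as $\sqrt d$. It grows to order $d$ when the groups are undisclosed.

\item \textit{Model classes (Theorem~\ref{thm:model}).} We give the sample complexity for every bound $L$ on the best-in-class group errors, from the realizable case to the fully agnostic one.
\end{itemize}

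Table~\ref{tab} shows the simplest cases. The upper bounds use familiar post-processing ideas. The main work lies in the lower bounds, which show that nothing else does better.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Setting & Samples & Source\\
\midrule
Realizable, no fairness constraint & $d/\nu$ & \cite{ehkv,hanneke}\\
Realizable, known groups & $(d+\sqrt d/\gamma)/(p\nu)$ & Corollary~\ref{cor}\\
Realizable, undisclosed groups & $d/(p\gamma\nu)$ & Theorem~\ref{thm:hidden}\\
Agnostic, known groups & $d/(p\nu^2)+1/(p\gamma^2\nu)$ & Theorem~\ref{thm:model}\\
\bottomrule
\end{tabular}
\caption{Exact order of the sample complexity for small excess error $\nu$ and ratio at most $1+\gamma\le2$, with two groups of mass at least $p$ and constant confidence.}
\label{tab}
\end{table}

\section{Sharp Impossibility Results}

We fix the setting and then treat tasks, algorithms and model classes in turn. All proofs are in the appendices.

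\subsection{Preliminaries}

The input space $\gX$, whose points are measurable, is partitioned into $k\ge2$ known nonempty measurable groups $\gX_1,\dots,\gX_k$. A \emph{task} is a distribution $P$ on $\gX\times\{0,1\}$ with group masses $p_g>0$. A \emph{rule} $h:\gX\to[0,1]$ predicts $1$ with probability $h(x)$. Its overall and group costs are its error probabilities
\[
a(h)=\E|h(x)-y|,\qquad a_g(h)=\E\big[|h(x)-y|\ \big|\ x\in\gX_g\big].
\]
The \emph{coin} is the rule $h\equiv1/2$. A \emph{learner} is any possibly randomized map from a sample $S\sim P^n$ to a rule $h_S$.

\textbf{Relative fairness.} Fix a tolerance $\gamma$ and a floor $c\ge0$, and write $\rho=1+\gamma$ throughout. A rule is \emph{$(\gamma,c)$-fair} if
\[
\varepsilon_c(h):=\frac{\max_g a_g(h)}{\max\{\min_g a_g(h),\,c\}}\le\rho,
\]
where $0/0=1$. For $k=2$ this is the ratio of \cite{than}, with the worse group in the numerator. We say \emph{$\gamma$-fair} when $c=0$, which is the strictest choice.

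\textbf{Benchmark.} For a class $\gH$ of $\{0,1\}$-valued rules, let
\[
a_g^*=\min_{h\in\gH}a_g(h),\qquad a^*=\max_g a_g^*,\qquad
F_\gamma(P)=\sum_{g}p_g\max\{a_g^*,\ a^*/\rho\}.
\]
As in the results we cite, minima are assumed to be attained and data-dependent maps to be measurable. Suppose that $h$ is $\gamma$-fair and is, on each group, a mixture of members of $\gH$. Then $a_g(h)\ge a_g^*$ and $a_g(h)\ge\max_{g'}a_{g'}(h)/\rho\ge a^*/\rho$, so
\begin{equation}\label{eq:frontier}
a(h)\ge F_\gamma(P).
\end{equation}

\textbf{Parameters.} Unless stated otherwise, $\gH$ is any class whose restriction to each group has VC dimension $d\ge2$. Upper bounds use only that this dimension is at most $d$, and lower bounds only that it is at least $d$. For $0<p\le1/k$, let $\gP_L$ be the set of tasks with $\min_gp_g\ge p$ and $a^*\le L$. Tasks in $\gP_0$ are called \emph{realizable}. The failure probability is any $0<\delta\le1/300$, and
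\[
t=\ln(k/\delta).
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

\subsection{The Fairness--Cost Frontier of a Task}

We begin with what can be achieved when no model class is assumed. The proof is in Appendix~\ref{app:task}.

\begin{theorem}[Fair Consistency]\label{thm:task}
Let $\gX$ be a Euclidean space and $\gH$ the class of all measurable classifiers. For $\gamma\ge0$, the least cost of a $\gamma$-fair rule is $F_\gamma(P)$. Fix $\delta$, and let $\gamma_n>0$ converge to $\gamma\in[0,\infty)$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some learner has both of these properties on every task $P$: for every $n$, $h_S$ is $\gamma_n$-fair with probability at least $1-\delta$; and $a(h_S)\to F_\gamma(P)$ in probability.
\item[(ii)] $n\gamma_n^2\to\infty$.
\end{enumerate}
\end{theorem}

\begin{itemize}
\item \textit{An Exact Frontier.} The formula for $F_\gamma$ is elementary, and related population formulas are known \cite{hardt,menon}. For two groups and a ratio $\varepsilon=a_{\bar b}/a_b\le1$, it raises the bound $\varepsilon a_b^*$ of \cite[Theorems 1 and 3]{than} to at least $\big(p_b+(1-p_b)\varepsilon\big)a_b^*$.

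\item \textit{No Conflict with Consistency.} Take $\gamma_n=n^{-1/3}$. On every task with deterministic labels, the error tends to $0$ while the unfloored ratio is at most $1+n^{-1/3}$ with probability $1-\delta$. This answers Q1.
\end{itemize}

\subsection{The Price of Fairness for Algorithms}

We now turn to finite samples. Let $R^*$ be the infimum of all $\nu$ for which some learner satisfies
\[
\Prob\big(h_S\text{ is $(\gamma,c)$-fair and }a(h_S)\le\nu\big)\ge1-\delta\qquad\text{for every }P\in\gP_0.
\]
It is governed by three rates:
\[
\rall=\min\Big\{1,\frac{kd+\ln(1/\delta)}{n}\Big\},\quad
\rgrp=\min\Big\{1,\frac{d+t}{np}\Big\},\quad
\rest=\min\Big\{1,\frac{\sqrt{t(d+t)}}{np}\Big\}.
\]
The following is our main result. It is proved in Appendix~\ref{app:alg}.

\begin{theorem}[Sharp No-Free-Fairness Algorithm]\label{thm:alg}
There is a universal constant $C$ such that, for all $\gH,k,p,\delta$ as above and all $n\ge1$, $\gamma>0$ and $c\ge0$,
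\begin{align}
R^*&\asymp\min\Big\{1,\ \rall+\frac{\rgrp}{1+\gamma}+\frac{\rest}{\gamma}\Big\}
&&\text{if }(1+\gamma)c\le\rgrp/C,\label{eq:main}\\
R^*&\asymp\rall&&\text{if }(1+\gamma)c\ge C\,\rgrp.\label{eq:free}
\end{align}
\end{theorem}

The term $\rall$ is the cost of learning with no constraint. The rest of the statement has the following consequences.

\begin{itemize}
\item \textit{Accurate Learners Are Very Unfair.} Take $k=2$, $\delta=1/300$ and $np\ge d$. Suppose a learner has cost at most $\nu$ with probability $1-\delta/2$ on every realizable task. Put $\rho=d/(C'np\max\{\nu,c\})$ for a large universal $C'$. If $\rho>1$, then (\ref{eq:main}) gives $R^*>\nu$. Hence on some realizable task, with probability at least $\delta/2$,
\[
\varepsilon_c(h_S)>\frac{d}{C'\,np\,\max\{\nu,c\}}.
\]
For a rate-optimal learner ($\nu\asymp d/n$) and $c\le\nu$, this disparity is of order $1/p$. By (\ref{eq:main}) that order is also achievable.

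\item \textit{Near-Parity Requires Knowing One's Own Error.} To equalize errors, a learner must know how large they are. The term $\rest/\gamma$ measures this difficulty. For $\gamma\le1$ it dominates when $\gamma\lesssim\sqrt{t/(d+t)}$. Thus, at fixed $t$, tightening the ratio from $2$ to $1+d^{-1/2}$ costs only a constant factor, and any further tightening is paid for in proportion.

\item \textit{The Floor Acts as a Threshold.} Outside a window of constant multiplicative width around $\rgrp/\rho$, the floor either leaves the order of the cost unchanged or makes fairness free.
\end{itemize}

\begin{remark}[The earlier minimax bound]\label{rem:old}
The quantity $\inf\sup_P\E[\varepsilon_S]$, bounded below by $1/4$ in \cite[Theorem 2]{than}, equals $\min\{1,1/(2c)\}$. The coin attains this value on every task. Conversely, spread each group uniformly over $M$ points with independent uniform labels. As $M\to\infty$, both group costs of any learner tend to $1/2$ in probability, and $\varepsilon_S\le1/c$ is bounded. The same argument shows that the minimax cost in \cite[Corollary 1]{than} is $1/2$ for every $n$, with no fairness constraint present. Those bounds describe the case $d=\infty$, in which learning itself fails.
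\end{remark}

\begin{remark}[Randomized predictions are needed]
Let $k=2$ and $c=0$. Let the larger group be a single point, and let the smaller group contain a point of mass $\omega\ll1/n$ with a uniformly random label. A $\{0,1\}$-valued rule of cost below $1/2$ has no error on the larger group. With probability close to $1/2$ it errs on the light point, and its ratio is then infinite.
\end{remark}

\subsubsection{Fairness vs.\ Sample Complexity}

Solving (\ref{eq:main}) for $n$ answers Q2 in terms of data.

\begin{corollary}\label{cor}
There is a universal $\nu_0\in(0,1/16]$ such that the following holds for all $\gamma>0$ and $0<\nu\le\nu_0/\rho$. The least $n$ at which some learner returns, on every realizable task and with probability $1-\delta$, a $\gamma$-fair rule of cost at most $\nu$ satisfies
\[
n\asymp\frac1\nu\bigg[kd+\ln\frac1\delta+\frac{d+t}{p(1+\gamma)}+\frac{\sqrt{t(d+t)}}{p\gamma}\bigg].
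\]
\end{corollary}

So even with no floor, the dependence on $1/\nu$ is linear, as in ordinary PAC learning.

\subsubsection{Known vs.\ Undisclosed Groups}

In \cite{than} the subgroup is chosen after the learner, which is not told what it is. We solve this version too. Let $R^{\mathrm{hid}}$ be the infimum of all $\nu$ for which some learner has the following property. For every $P$ with $\min_{h\in\gH}a(h)=0$ and every measurable $A\subseteq\gX$ with $p\le P(A)\le1-p$, with probability at least $1-\delta$ the output has cost at most $\nu$ and is $\gamma$-fair for the partition $\{A,\gX\setminus A\}$.

\begin{theorem}[Undisclosed Groups]\label{thm:hidden}
Let $\gH$ have VC dimension $d\ge3$ on $\gX$, let $p\le1/3$ and $\gamma>0$, and define the rates with $k=2$. Then
\[
R^{\mathrm{hid}}\asymp\min\{1,\ \rall+\rgrp/\gamma\}.
\]
The upper bound holds simultaneously for all sets of mass at least $p$. The lower bound holds even if $A$ is known to be one of two fixed sets.
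\end{theorem}

The proof is in Appendix~\ref{app:hidden}. Protecting two overlapping binary attributes can therefore be as expensive as protecting every subpopulation of mass at least $p$. At constant confidence, knowing the one relevant partition saves a factor of up to $\sqrt d$.

\subsection{The Price of Fairness with Limited Model Classes}

When $\gH$ contains no perfect rule, we compete with $F_\gamma(P)$. By (\ref{eq:frontier}), this is at least as demanding as competing with the best fair mixture over $\gH$. Let $n^*$ be the least $n$ for which some learner satisfies
\[
\Prob\big(h_S\text{ is $\gamma$-fair and }a(h_S)\le F_\gamma(P)+\nu\big)\ge1-\delta\qquad\text{for every }P\in\gP_L.
\]

\begin{theorem}[Limited Models]\label{thm:model}
For all $L\in[0,1]$, $\gamma\in(0,1]$ and $0<\nu\le\nu_0/2$,
\begin{equation}\label{eq:agn}
n^*\asymp\frac1p\bigg[\frac{(d+t)(L+\nu)}{\nu^2}+\frac{\sqrt{t(d+t)}}{\gamma\nu}+\frac{t\,\min\{L,\nu\}}{\gamma^2\nu^2}\bigg].
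\end{equation}
The upper bound is attained by a learner that does not know $L$, $\nu$ or $p$. This learner is $\gamma$-fair with probability at least $1-\delta$ on every task and at every sample size.
\end{theorem}

The proof is in Appendix~\ref{app:model}. The theorem answers Q3.

\begin{itemize}
\item \textit{The Agnostic Price.} At $L=1$ the middle term is dominated by the other two, so
\[
n^*\asymp\frac{d+t}{p\nu^2}+\frac{t}{p\gamma^2\nu}.
\]

\item \textit{Slight Misspecification Changes the Exponent.} Already at $L=\nu$, the dependence on the tolerance is $1/\gamma^2$. At that level the first term still has its realizable order. Near-parity is thus more sensitive to misspecification than accuracy is.

\item \textit{The Rarest Group Sets the Pace.} The factor $1/p$ multiplies every term, although accuracy is measured on the whole population. The constraint passes any excess error on a rare group on to everyone else.
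\end{itemize}

\section{Comparison with Prior Results}

\textbf{One-Sided Bounds vs.\ Minimax Rates.} Earlier impossibility theorems show that certain fairness goals cannot be combined with one another \cite{kleinberg} or with accuracy \cite{cummings,pinzon}. Than \cite{than} asks the finite-sample question for the risk ratio. Theorems~\ref{thm:alg} and~\ref{thm:hidden} answer it with matching bounds. We know of no earlier matching bounds for the ratio of group errors, and of no earlier appearance of the term $\sqrt d/\gamma$.

\textbf{Differences vs.\ Ratios.} For equalized odds, Woodworth et al.\ \cite{woodworth} obtain excess error $\nu$ and additive gap $\alpha$ from order $(d/\nu^2+1/\alpha^2)/p$ samples, where $p$ is the least group--label mass. Hou and Zhang \cite{hou} give distribution-free additive guarantees with a margin of order $n^{-1/2}$, along with excess-risk bounds that are minimax up to logarithms. Zeng et al.\ \cite{zeng} give minimax rates under bounded demographic disparity. To control a ratio at cost level $\nu$ through an additive gap, one needs $\alpha\approx\gamma\nu$. Guarantees of this type then require order $1/(\gamma\nu)^2$ samples per group. For error parity, the true tolerance term at constant $t$ is $1/(\gamma^2\nu)$ in the agnostic case and $\sqrt d/(\gamma\nu)$ in the realizable case. Celis et al.\ \cite{celis19,celis21} treat multiplicative constraints directly, with a focus on optimization and on noisy attributes.

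\textbf{Group Accuracy vs.\ Group Parity.} Multi-group learning asks for small excess error on each group \cite{rothblum}, and its sample complexity has been sharpened recently \cite{ardeshir,bergam,okoroafor}. Such guarantees bound group errors from above only, so they allow an infinite ratio. The terms of our bounds that do not involve $\gamma$ have the familiar PAC form. For them we use the optimal learners of Hanneke \cite{hanneke} and of Mathiasen, Qian and Zhivotovskiy \cite{mqz} as black boxes. The latter is a recent preprint and is used only for the upper bound in Theorem~\ref{thm:model}.

\textbf{Origins of the Techniques.} Equalizing errors by randomized post-processing is due to \cite{hardt,pleiss}. Tuning it on a second sample is due to \cite{woodworth}, and training groups separately is studied in \cite{decoupled}. The role of the coin for unknown groups appears in \cite{martinez}. Our hard tasks start from the heavy point and light points of \cite{ehkv}. We allow each light point to be absent, which connects the problem to lower bounds for estimating missing mass \cite{rajaraman,missing}. The new difficulty is that the learner designs the rule whose error it must estimate. We show that no accurate rule has a predictable error. The tail bound used for this is a standard one for Rademacher sums (cf.\ \cite{montgomery}), which we reprove.

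\section{Conclusion}

For binary classification with a VC class, a bounded risk ratio has a polynomial price, which we have identified up to universal constants. Part of it pays for learning rare groups, and part pays for measuring how well they were learned.

Our results concern the $0$--$1$ cost, whereas the population inequalities of \cite{than} allow any non-negative cost. Theorem~\ref{thm:model} assumes known groups, no floor and $\gamma\le1$. We have not optimized constants or studied running time. Sharp rates for overlapping groups under misspecification are left open.

\section{Broader Impact}

These bounds indicate how the data needed for a ratio guarantee scales. They also show a drawback of the criterion. Our learners reach parity by adding errors to better-served groups, a practice criticized as levelling down \cite{mittelstadt}. In our hard tasks one group is a single point with a known label, and the constraint forces errors even there. The results quantify the cost of such a requirement and are not a recommendation to impose it.

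\appendix

\section{Tools and Post-Processing Lemmas}

Throughout the appendices, $m=np$. Note that $e^t\ge600$, so $t\ge6$. We often use two facts. First, $\rho-1/\rho\le2\gamma$. Second, since $\min_ga_g(h)\le a(h)$, every $(\gamma,c)$-fair rule satisfies
\begin{equation}\label{eq:cap}
\max_ga_g(h)\le\rho\max\{a(h),c\}.
\end{equation}
In lower bounds with known groups, $D=d-1$, and $x_{g,0},\dots,x_{g,D}\in\gX_g$ are points shattered by $\gH$. A learner \emph{succeeds} when its output meets both the fairness and the cost requirement under discussion.

We use the following known results. Here $C_0\ge1$ is universal.

\begin{enumerate}
\item[(T1)] \cite{joag} If $N_1,\dots,N_s$ are counts of distinct cells of a multinomial, and $\phi_1,\dots,\phi_s\ge0$ are all nondecreasing or all nonincreasing, then $\E\prod_i\phi_i(N_i)\le\prod_i\E\phi_i(N_i)$.
\item[(T2)] \cite[Chapter 2]{tsybakov} For any two laws, $1-\TV\ge\frac12e^{-\KL}$, $\TV\le\sqrt{\KL/2}$ and $\KL\le\chi^2$. In particular, $\KL(\mathrm{Ber}(q-\Delta)\,\|\,\mathrm{Ber}(q))\le2\Delta^2/q$ for $0<\Delta\le q\le1/2$.
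\item[(T3)] (Bernstein, Chernoff) The average of $N$ i.i.d.\ $[0,1]$-valued variables of mean $\mu$ is within $\sqrt{2\mu u/N}+u/N$ of $\mu$ with probability at least $1-2e^{-u}$. A binomial variable of mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
\item[(T4)] \cite{hanneke} For a class of VC dimension at most $d$, there is a learner with the following property. On any realizable task, for every $N\ge1$ and $u>0$, its error from $N$ samples is at most $C_0(d+u)/N$ with probability at least $1-e^{-u}$.
\item[(T5)] \cite[Theorem 1]{mqz} For such a class there is a learner, using neither $L^*$ nor $u$, with the following property. On any task with best-in-class error $L^*$, its error is at most $L^*+C_0\big(\sqrt{L^*(d+u)/N}+(d+u)/N\big)$ with probability at least $1-e^{-u}$.
\item[(T6)] \cite{stone} On a Euclidean space, there is a learner whose error converges in probability to the Bayes error on every task.
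\end{enumerate}

Our first post-processing step needs no data.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $f$ be a rule, $U>0$, $\lambda=\min\{1,2U/\gamma\}$ and $h=(1-\lambda)f+\lambda/2$. Then $a(h)\le a(f)+U/\gamma$. On any two sets where $f$ has conditional cost at most $U$, the conditional costs of $h$ are within a factor $\rho$.
\end{lemma}

\begin{proof}
Cost is affine in the rule, and the coin has cost $1/2$ on every set. This gives the first claim. It also places the conditional costs in $[\lambda/2,\ \lambda/2+(1-\lambda)U]$. Finally, $(1-\lambda)U\le\gamma\lambda/2$.
\end{proof}

The second step, \emph{levelling}, takes a rule $f$ and an independent sample. Let $e_g=a_g(f)$, let $\hat e_g$ be the empirical cost of $f$ on group $g$, and let $N_{\min}$ be the smallest group count. If $N_{\min}=0$, return the coin. Otherwise set
\[
v=\frac{\ln(8k/\delta)}{N_{\min}},\qquad
\sigma=3\sqrt{\hat e_{\max}v}+4v,\qquad
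\tau=\sigma+\max\Big\{\frac{\hat e_{\max}+\sigma}{\rho},\ \frac{2\sigma}{\gamma}\Big\},
\]
where the subscript $\max$ denotes a maximum over groups. If $\tau\ge1/2$, return the coin. Otherwise return the rule $h$ that equals $(1-\lambda_g)f+\lambda_g/2$ on $\gX_g$. Here $\lambda_g=(\tau-\hat e_g)/(1/2-\hat e_g)$ if $\hat e_g<\tau$, and $\lambda_g=0$ otherwise. Since $(1-\lambda_g)\hat e_g+\lambda_g/2=\max\{\hat e_g,\tau\}$, this rule satisfies
\begin{equation}\label{eq:track}
\big|a_g(h)-\max\{\hat e_g,\tau\}\big|\le|e_g-\hat e_g|.
\end{equation}

\begin{lemma}[Levelling]\label{lem:level}
For every task, every $f$ and every $\gamma>0$, the following holds with probability at least $1-\delta/4$. The output $h$ is $\gamma$-fair, and if $N_{\min}\ge1$ then, for all $g$,
\[
a_g(h)\le\max\{e_g,\ e_{\max}/\rho,\ 2\sigma/\gamma\}+4\sigma,\qquad
\sigma\le5\sqrt{e_{\max}v}+9v.
\]
\end{lemma}

\begin{proof}
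Condition on the group counts. The coin is fair, so assume $N_{\min}\ge1$. By (T3) and a union bound, with probability at least $1-\delta/4$ every $\Delta_g=|\hat e_g-e_g|$ is at most $\sqrt{2e_gv}+v$. Work on this event.

From $e_g\le\hat e_g+\Delta_g$ and $\sqrt{2\Delta_gv}\le\Delta_g/2+v$, we get $\Delta_g\le2\sqrt{2\hat e_gv}+4v\le\sigma$. Also $\hat e_g\le2e_g+2v$, which gives the bound on $\sigma$. Since $\hat e_{\max}\le e_{\max}+\sigma$,
\[
\tau\le\max\{e_{\max}/\rho,\ 2\sigma/\gamma\}+3\sigma.
\]

\emph{Case 1: $\tau\ge1/2$.} The coin is fair, and its group costs are at most $\tau$.

\emph{Case 2: $\tau<1/2$.} By (\ref{eq:track}), $\tau-\sigma\le a_g(h)\le\max\{\hat e_g,\tau\}+\sigma$, which gives the cost bound. The definition of $\tau$ gives $\rho(\tau-\sigma)\ge\hat e_{\max}+\sigma$. It also gives $\gamma(\tau-\sigma)\ge2\sigma$, that is, $\rho(\tau-\sigma)\ge\tau+\sigma$. Hence $h$ is $\gamma$-fair.
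\end{proof}

The \emph{two-stage learner} runs a base learner separately on each group, using the first $\lfloor n/2\rfloor$ examples. On a group with no examples it uses an arbitrary rule. It then levels the combined rule $f$ using the remaining examples. By Lemma~\ref{lem:level}, it is $\gamma$-fair with probability at least $1-\delta$, whatever the task, the base learner and $n$.

\begin{lemma}\label{lem:two}
Suppose $\min_gp_g\ge p$ and $m\ge48t$. Use the base learner (T5), or (T4) if $a^*=0$. With probability at least $1-\delta$, the two-stage learner returns a $\gamma$-fair rule with
\[
a_g(h_S)\le\max\{a_g^*+\xi,\ a^*/\rho+\xi,\ 2\sigma/\gamma\}+4\sigma\qquad\text{for all }g,
\]
where
\[
0\le\xi\lesssim\sqrt{\frac{a^*(d+t)}m}+\frac{d+t}m,\qquad
\sigma\lesssim\sqrt{\frac{a^*t}m}+\frac{\sqrt{t(d+t)}}m.
\]
\end{lemma}

\begin{proof}
Each part of the sample has at least $n/3$ examples. By (T3), every group has at least $m/6$ examples in each part, except with probability $2ke^{-m/24}\le\delta/4$. Condition on such counts, and apply the base guarantee with $u=\ln(4k/\delta)$. Except with probability $\delta/4$, we get $e_g\le a_g^*+\xi$ for all $g$. Then $e_{\max}\lesssim a^*+(d+t)/m$ and $v\lesssim t/m$. Lemma~\ref{lem:level} completes the proof.
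\end{proof}

\section{Proof for Tasks}\label{app:task}

We will use the following observation here and in Appendix~\ref{app:model}. If group $g$ is concentrated on a point $x$, labelled $1$ with probability $q\le1/2$, then
\begin{equation}\label{eq:point}
a_g(h)=h(x)+q\big(1-2h(x)\big)\ge\min\{h(x),1/2\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:task}]
\textbf{Step 1: The frontier.} Here $a_g^*\le1/2$ is the Bayes error of group $g$, so the argument for (\ref{eq:frontier}) applies to every $\gamma$-fair rule. To attain the bound, take the Bayes classifier. On each group with $a_g^*<a^*/\rho$, mix it with the coin until its cost is $a^*/\rho$.

\textbf{Step 2: (ii) implies (i).} Use the two-stage learner with base learner (T6) and tolerance $\gamma_n$. Fairness follows from Lemma~\ref{lem:level}.

Fix $P$; all limits below are in probability. The group counts grow linearly in $n$, so $e_g\to a_g^*$, $\hat e_g-e_g\to0$ and $\sigma=O_P(n^{-1/2})$. By (ii), $\sigma/\gamma_n\to0$, and hence $\tau\to a^*/\rho$. When the coin is not returned, (\ref{eq:track}) puts $a_g(h_S)$ within $o_P(1)$ of $\max\{a_g^*,a^*/\rho\}$. If $a^*/\rho<1/2$, the coin is returned with vanishing probability. If $a^*/\rho=1/2$, the coin has exactly these limiting costs. In both cases $a(h_S)\to F_\gamma(P)$.

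\textbf{Step 3: (i) implies (ii).} Suppose (i) holds and $n\gamma_n^2\le B$ along a subsequence. Pick $x_g\in\gX_g$ for each $g$. Let $P_q$ be uniform on these points, with label $\mathrm{Ber}(q)$ at $x_1$ and label $0$ elsewhere. Fix $q=\min\{1/16,\,1/(68^2B)\}$ and put $\Delta=17\gamma_nq$. For large $n$ in the subsequence, $\gamma_n\le1/17$, so $\Delta\le q$. By (T2),
\[
\TV(P_{q-\Delta}^n,P_q^n)\le\sqrt{n\Delta^2/q}\le17\sqrt{Bq}\le1/4.
\]
Also $F_\gamma(P_q)\le q$. So under $P_q^n$, with probability at least $1-2\delta-1/4-o(1)>0$, the output $h$ is $\gamma_n$-fair for both tasks and has cost at most $2q$ under $P_q$.

Fix such an $h$. By (\ref{eq:cap}), its group costs under $P_q$ are at most $4q\le1/4$. Thus $z=h(x_2)\le4q$, and $h(x_1)\le1/4$ by (\ref{eq:point}). Under both tasks $a_2(h)=z$, so both values of $a_1(h)$ lie in $[z/(1+\gamma_n),\,(1+\gamma_n)z]$. This interval has length at most $2\gamma_nz\le8\gamma_nq$. But by (\ref{eq:point}) the two values differ by $\Delta(1-2h(x_1))\ge8.5\gamma_nq$, a contradiction.
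\end{proof}

\section{Proofs for Algorithms}\label{app:alg}

\subsection{Upper bounds in Theorem~\ref{thm:alg}}

\textbf{Step 1: The unconstrained rule.} Let $f$ be obtained by running (T4) separately on each group, using the whole sample. We claim that, with probability at least $1-\delta$,
\begin{equation}\label{eq:base}
a(f)\le C_1\rall\qquad\text{and}\qquad\max_ga_g(f)\le C_1\rgrp
\end{equation}
for a universal $C_1\ge1$.

Let $N_g$ be the group counts, $V_g=np_ga_g(f)$ and $\eta=1/(16C_0)$. Given the counts, the $V_g$ are independent, and always $V_g\le np_g$. If $N_g\ge np_g/2$, then by (T4) $V_g$ is stochastically dominated by $2C_0(d+E)$, where $E$ is a standard exponential variable. Therefore
\[
\E\big[e^{\eta V_g}\mid N_1,\dots,N_k\big]\le\phi_g(N_g):=2e^d+e^{np_g/16}\,\I\{N_g<np_g/2\}.
\]
By (T3), $\E\phi_g(N_g)\le2e^d+1\le e^{3d}$. Each $\phi_g$ is nonincreasing and $\sum_gV_g=na(f)$, so (T1) gives $\E e^{\eta na(f)}\le e^{3kd}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
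\[
\eta\,na(f)\le3kd+\ln(2/\delta)\qquad\text{and}\qquad\eta V_g\le3d+\ln(2k/\delta)\ \text{ for all }g.
\]
Since costs never exceed $1$, this proves (\ref{eq:base}).

\textbf{Step 2: A large floor.} If $\rho c\ge C_1\rgrp$, then (\ref{eq:base}) makes $f$ itself $(\gamma,c)$-fair. This is the upper bound in (\ref{eq:free}).

\textbf{Step 3: Any floor.} It suffices to treat $c=0$. The coin shows that $R^*\le1/2$.

\emph{Case 1: $\gamma\ge1$.} Apply Lemma~\ref{lem:smooth} to $f$ with $U=C_1\rgrp$. The result is $\gamma$-fair with cost at most $C_1(\rall+2\rgrp/\rho)$.

\emph{Case 2: $\gamma<1$.} If $m<48(d+t)$, then $\rgrp/\rho\ge1/96$ and the coin suffices. Otherwise Lemma~\ref{lem:two} with $a^*=0$ gives cost $\lesssim\rgrp+\rest/\gamma$, and $\rgrp\le2\rgrp/\rho$. \qed

\subsection{Lower bounds in Theorem~\ref{thm:alg}}

The term $\rall$ comes from the classical argument of \cite{ehkv}, in the following form.

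\begin{lemma}\label{lem:unseen}
Consider a random task in which $M$ points have mass $\omega/M$ each and carry deterministic labels chosen independently and uniformly. The rest of the task is fixed. Suppose
\[
0<\omega\le\min\Big\{\frac12,\ \frac{\max\{M,\ln(1/\delta)\}}{4n}\Big\}.
\]
Then, with probability greater than $2\delta$, the average cost of $h_S$ over these $M$ points is at least $1/4$.
\end{lemma}

\begin{proof}
If $M\ge\ln(1/\delta)$, the expected number of draws among these points is at most $M/4$. So at least half of the points are unseen with probability at least $1/2$. Otherwise all of them are unseen with probability $(1-\omega)^n\ge e^{-2n\omega}\ge\sqrt\delta$. Given the sample and $h_S$, the average cost over the unseen points is symmetric about $1/2$. The event in the lemma therefore has probability at least $\sqrt\delta/2>2\delta$.
\end{proof}

Apply Lemma~\ref{lem:unseen} to the $M=kD$ points $x_{g,i}$ with $i\ge1$, with the largest allowed $\omega$. Put mass $(1-\omega)/k$ on each $(x_{g,0},0)$. These tasks lie in $\gP_0$. Hence $R^*\ge\omega/4\gtrsim\rall$ for all $\gamma$ and $c$, which completes (\ref{eq:free}).

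For the other two terms, set
\[
j=\lfloor t/6\rfloor,\qquad
W=\min\Big\{\frac12,\ \frac{\max\{D,j\}}{4m}\Big\},\qquad
T=\frac{W}{91}\sqrt{\min\{1,j/D\}}.
\]
Since $t\ge6$, we have $j\ge1$ and $j\ge t/12$. Thus $\max\{D,j\}\ge(d+t)/14$ and $W\ge\rgrp/56$. The next lemma is the core of the paper.

\begin{lemma}\label{lem:core}
Suppose $\rho c<W/32$. Suppose also that either
\[
\text{(A)}\ \ \nu<\frac{W}{16\rho},\qquad\text{or}\qquad
\text{(B)}\ \ \gamma\le1\ \text{ and }\ \nu<\min\Big\{\frac1{16},\frac T\gamma\Big\}.
\]
Then for every learner there is a task in $\gP_0$ on which $\Prob\big(h_S\text{ is $(\gamma,c)$-fair and }a(h_S)\le\nu\big)<1-\delta$.
\end{lemma}

\begin{proof}
\textbf{Step 1: A random task.} For $g<k$ and $1\le i\le D$, draw independent \emph{states} $\theta_{g,i}$ uniformly from $\{0,1,*\}$. An example from $P_\theta$ is generated as follows.
\begin{itemize}
\item Draw a group $g$ with probabilities $p,\dots,p,\,1-(k-1)p$. If $g=k$, output $(x_{k,0},0)$.
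\item If $g<k$, draw a \emph{slot} $i\in\{0,\dots,D\}$. Slot $0$ has probability $1-W$, and each other slot has probability $w=W/D$.
\item Output $(x_{g,i},\theta_{g,i})$ if $i\ge1$ and $\theta_{g,i}\ne*$. Otherwise output $(x_{g,0},0)$.
\end{itemize}
So a slot in state $*$ gives its mass to the heavy point $x_{g,0}$. By shattering, $P_\theta\in\gP_0$.

The \emph{transcript} consists of the groups and slots of all $n$ draws, the states of the drawn slots, and the learner's randomness. It determines $h=h_S$. The groups and slots are independent of $\theta$. Hence, given the transcript, the states of undrawn slots are still independent and uniform.

Let $z=a_k(h)=h(x_{k,0})$. Call a number $u$ \emph{admissible} if
\begin{equation}\label{eq:adm}
u\le\rho\max\{\nu,c\},\qquad u\le\rho\max\{z,c\},\qquad z\le\rho\max\{u,c\}.
\end{equation}
The set of admissible numbers is determined by the transcript. By fairness and (\ref{eq:cap}), success requires every $a_g(h)$ with $g<k$ to be admissible.

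\textbf{Step 2: Groups with many undrawn slots.} Let $N_g$ count the draws in slots $1,\dots,D$ of group $g<k$. Call $g$ \emph{open} if $N_g\le D/2$. If $D\ge j$, then $\E N_g=mW\le D/4$, so $g$ is open with probability at least $1/2$. If $D<j$, then $\Prob(N_g=0)=(1-pW)^n\ge e^{-2mW}\ge e^{-j/2}$. In both cases,
\begin{equation}\label{eq:open}
\Prob(g\text{ is open})\ge2^{-j}.
\end{equation}

\textbf{Step 3: The cost of an open group is a Rademacher sum.} Fix a transcript and an open group $g$, and write $h_i=h(x_{g,i})$. For each undrawn slot $i\ge1$, choose a label $y_i$ with $|h_i-y_i|\ge1/2$. Let $J$ be the set of these slots whose state lies in $\{y_i,*\}$. There are at least $D/2$ undrawn slots, and each belongs to $J$ independently with probability $2/3$. So $|J|\ge D/4$ with probability at least $1/2$.

Condition on such a set $J$ and on all states outside it. A slot $i\in J$ contributes $w|h_i-y_i|$ or $wh_0$ to $a_g(h)$, with equal probabilities. Thus
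\[
a_g(h)=\mu+Z,\qquad Z=w\sum_{i\in J}b_is_i,\qquad b_i=\frac{|h_i-y_i|-h_0}{2},
\]
where the $s_i$ are independent uniform signs. The constant $\mu$ satisfies
\begin{equation}\label{eq:mu}
\mu\ge(1-W)h_0+\frac{w|J|}4\ge\frac{h_0}2+\frac W{16}>2\rho c.
\end{equation}

\textbf{Step 4: This cost is often inadmissible.} We claim that $\mu+Z$ is inadmissible with probability at least $\frac12(3/32)^j$.

\emph{Case 1: $\mu>\rho\nu$.} By (\ref{eq:mu}), the first condition in (\ref{eq:adm}) fails whenever $Z\ge0$. This has probability at least $1/2$.

\emph{Case 2: $\mu\le\rho\nu$.} By (\ref{eq:mu}), (A) fails, so (B) holds. Then $h_0/2\le\mu\le2\nu<1/8$. Hence $b_i\ge1/8$ for every $i\in J$.

Let $j'=\min\{j,|J|\}$, and split $J$ into $j'$ blocks, each of size at least $|J|/(2j')$. A block sum $Y=\sum b_is_i$ is symmetric and satisfies $\E Y^4\le3(\E Y^2)^2$. The Paley--Zygmund inequality applied to $Y^2$ gives
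\[
\Prob\Big(Y\ge\tfrac12\sqrt{\E Y^2}\Big)\ge\frac12\cdot\frac{(3/4)^2}{3}=\frac3{32}.
\]
The blocks are independent, so this occurs in all of them with probability at least $(3/32)^j$. On that event, using $|J|\ge D/4$ and $j'\ge\min\{j,D\}/4$,
\[
Z\ge\frac w{16}\sqrt{\frac{|J|\,j'}2}\ge\frac w{16}\sqrt{\frac{D\min\{j,D\}}{32}}\ge T.
\]
Thus $\Prob(|Z|\ge T)\ge(3/32)^j$. Since $Z$ is symmetric, it remains to show that for $\zeta\ge T$, the numbers $u^\pm=\mu\pm\zeta$ are not both admissible.

Suppose they are. By (\ref{eq:mu}) and $\rho\le2$, we have $u^+>\rho^2c$. The first two conditions in (\ref{eq:adm}) then give $u^+\le\rho\nu$ and $u^+\le\rho z$. In particular $z>\rho c$, so the third condition, applied to $u^-$, gives $z\le\rho u^-$. Therefore $u^-\ge u^+/\rho^2$, and
\[
2T\le u^+-u^-\le u^+(1-\rho^{-2})\le\nu(\rho-1/\rho)\le2\gamma\nu.
\]
This contradicts (B) and proves the claim.

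\textbf{Step 5: Combining the groups.} Given the transcript, the costs $a_g(h)$ with $g<k$ are independent, because they depend on disjoint sets of states. By Steps 3 and 4, each open group has an inadmissible cost with probability at least $\pi=\frac14(3/32)^j$. By (T1) and (\ref{eq:open}),
\[
\Prob(\text{success})\le\E\prod_{g<k}\big(1-\pi\,\I\{N_g\le D/2\}\big)
\le(1-\pi2^{-j})^{k-1}\le\exp\Big(-\frac k8\Big(\frac3{64}\Big)^j\Big).
\]
Now $16(64/3)^j\le(1024/3)^j<e^{6j}\le k/\delta$. So the right side is less than $e^{-2\delta}\le1-\delta$. This probability is an average over $\theta$, so some $P_\theta$ has the required property.
\end{proof}

We now finish (\ref{eq:main}). Take $C=\max\{C_1,1800\}$, so that $\rho c\le\rgrp/C$ implies $\rho c<W/32$. Part (A) gives $R^*\ge W/(16\rho)\gtrsim\rgrp/\rho$. It remains to show that $R^*\gtrsim\min\{1,\rest/\gamma\}$.
\begin{itemize}
\item If $\gamma>1$, this follows from $\rest/\gamma\le2\rgrp/\rho$.
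\item If $\gamma\le1$ and $\rgrp=1$, it follows from $\rgrp/\rho\ge1/2$.
\item If $\gamma\le1$ and $\rgrp<1$, then $W=\max\{D,j\}/(4m)$. Hence $T=\sqrt{j\max\{D,j\}}/(364m)\gtrsim\rest$, and part (B) applies.
\end{itemize}
The three lower bounds together prove Theorem~\ref{thm:alg}. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
A large constant multiple of the stated sample size makes the upper bound in (\ref{eq:main}) smaller than $\nu$. For necessity, let $c_1$ be the constant in the lower bound of (\ref{eq:main}), and take $\nu_0=\min\{c_1/2,1/16\}$. If $R^*\le\nu\le\nu_0/\rho$, then
\[
\rall+\rgrp/\rho+\rest/\gamma\le\nu/c_1\le1/(2\rho).
\]
Thus $\rall<1$ and $\rest\le\rgrp<1$, so none of the rates is truncated. Solving the first inequality for $n$ gives the claim.
\end{proof}

\section{Proof for Undisclosed Groups}\label{app:hidden}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
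\textbf{Step 1: Upper bound.} Run (T4) on the whole sample. With probability at least $1-\delta$, the result $f$ has $a(f)\le C_0(d+t)/n$. Its conditional cost is then at most $U=C_0\rgrp$ on every set of mass at least $p$. Apply Lemma~\ref{lem:smooth}.

\textbf{Step 2: The two sets.} Let $u,u',x_1,\dots,x_M$ be shattered, where $M=d-2\ge d/3$. Put $A=\{u\}$ and $A'=\{u,x_1,\dots,x_M\}$. Label $u$ and $u'$ with $0$, and label the $x_i$ independently and uniformly. Suppose a learner meets the requirement with cost $\nu$ for each of $A$ and $A'$.

First give the $x_i$ equal masses summing to $\omega=\min\{1/3,\ \max\{M,\ln(1/\delta)\}/(4n)\}$, and split the rest equally between $u$ and $u'$. Then $p\le P(A)\le1-p$, and Lemma~\ref{lem:unseen} gives $\nu\ge\omega/4\gtrsim\rall$.

\textbf{Step 3: The term $\rgrp/\gamma$.} We may assume $\nu\le1/16$. Let
\[
W=\min\Big\{\frac12,\ \frac{\max\{M,\ln(1/\delta)\}}{4m}\Big\}\gtrsim\rgrp.
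\]
Give mass $p$ to $u$, mass $pW/M$ to each $x_i$, and the remaining mass, which is at least $1/2$, to $u'$. Both $A$ and $A'$ have mass in $[p,1-p]$. By Lemma~\ref{lem:unseen} and a union bound, there is an outcome in which $h$ is $\gamma$-fair for both partitions, $a(h)\le\nu$, and the average cost $\beta$ over the $x_i$ is at least $1/4$.

Write $\alpha=h(u)$ and $z=h(u')$, so that $z\le2\nu\le1/8$. The cost on $A'$ is
\[
\alpha'=\frac{\alpha+W\beta}{1+W}\ge\frac W6.
\]
Fairness for $A'$ gives $\alpha'\le\rho z$ and, by (\ref{eq:cap}), $\alpha'\le\rho\nu$.

\emph{Case 1: $\gamma\ge1$.} Then $\nu\ge W/(6\rho)\ge W/(12\gamma)$.

\emph{Case 2: $\gamma<1$.} The cost outside $A$ is a weighted average of $z$ and $\beta\ge z$. Fairness for $A$ therefore gives $z\le\rho\alpha$, as well as $\alpha\le\rho\nu\le1/8$. Hence $\alpha\ge\alpha'/\rho^2$, and
\[
\frac W{12}\le\frac{W(\beta-\alpha)}{1+W}=\alpha'-\alpha\le\alpha'(1-\rho^{-2})\le2\gamma\nu.
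\]
In both cases $\nu\gtrsim\rgrp/\gamma$.
\end{proof}

\section{Proof for Limited Model Classes}\label{app:model}

The lower bounds use a common layout. The first $k'=\lfloor k/2\rfloor\ge k/3$ groups are \emph{hard} and have mass $p$ each. The other groups are \emph{easy} and share the mass $1-k'p\ge1/2$ equally, so each has mass at least $p$. An easy group $g$ is concentrated on $(x_{g,0},0)$.

\begin{lemma}\label{lem:bits}
For $\theta\in\{0,1\}^{k'}$, let hard group $g$ have conditional law $Q_{g,\theta_g}$, where $\KL(Q_{g,0}\|Q_{g,1})\le\kappa$. If a procedure recovers $\theta$ from $n$ examples with probability at least $1-\delta$ for every $\theta$, then $m\kappa\ge t/2$.
\end{lemma}

\begin{proof}
Draw $\theta$ uniformly, and condition on the group of each example. Let $N_g$ be the group counts. The posterior of $\theta$ is a product measure, so the best success probability is the product of the best success probabilities for the single bits. By (T2), this product is
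\[
\prod_{g\le k'}\frac{1+\TV(Q_{g,0}^{N_g},Q_{g,1}^{N_g})}2\le\prod_{g\le k'}\Big(1-\frac14e^{-\kappa N_g}\Big).
\]
Taking expectations with (T1) and Jensen's inequality gives $e^{-2\delta}\le1-\delta\le\exp(-k'e^{-\kappa m}/4)$. Hence $\kappa m\ge\ln(k'/(8\delta))\ge t-\ln24$. This is at least $t/2$ because $e^t\ge600>24^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
Let $\Phi$ denote the bracket in (\ref{eq:agn}).

\textbf{Step 1: Upper bound.} Use the two-stage learner with base learner (T5). Suppose $m\ge K\Phi$ for a universal $K\ge48$, and apply Lemma~\ref{lem:two}. Since $a^*\le L$, the first term of $\Phi$ gives $\xi+\sigma\lesssim\nu/\sqrt K$. The second term gives $\sqrt{t(d+t)}/(m\gamma)\le\nu/K$. If $a^*>0$, the third term gives
\[
\frac{a^*t}{m\gamma^2}\le\frac{a^*\nu^2}{K\min\{L,\nu\}}\le\frac{\max\{\nu^2,a^*\nu\}}K\le\frac{(a^*+\nu)^2}K.
\]
Thus $\sigma/\gamma\lesssim(a^*+\nu)/\sqrt K$, whether or not $a^*=0$. For $K$ large enough, $\xi+4\sigma\le\nu/2$ and
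\[
2\sigma/\gamma\le(a^*+\nu)/2\le a^*/\rho+\nu/2.
\]
Then $a_g(h_S)\le\max\{a_g^*,a^*/\rho\}+\nu$ for every $g$. Averaging over the groups gives $a(h_S)\le F_\gamma(P)+\nu$.

For the remaining steps, suppose a learner succeeds with probability at least $1-\delta$ on every task in $\gP_L$.

\textbf{Step 2: Terms inherited from the realizable case.} We have $\gP_0\subseteq\gP_L$, and $F_\gamma=0$ on $\gP_0$. Corollary~\ref{cor} gives
\begin{equation}\label{eq:inherit}
m\gtrsim\frac{d+t}\nu+\frac{\sqrt{t(d+t)}}{\gamma\nu}.
\end{equation}

\textbf{Step 3: The term $(d+t)L/\nu^2$.} If $L<128\nu$, it is covered by (\ref{eq:inherit}). Otherwise let $\beta=32\nu/L\le1/4$ and $D'\in\{1,D\}$. In each hard group, put conditional mass $1-L$ on $(x_{g,0},0)$ and mass $L/D'$ on each of $x_{g,1},\dots,x_{g,D'}$. The label of $x_{g,i}$ equals an unknown bit $\theta_{g,i}$ with probability $1/2+\beta$. By shattering, every hard group has $a_g^*=a^*=L(1/2-\beta)$, so the task lies in $\gP_L$. For every rule $h$ and every hard group,
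\[
a_g(h)-a^*=64\nu\,H_g,\qquad\text{where }H_g=\frac1{D'}\sum_{i=1}^{D'}|h(x_{g,i})-\theta_{g,i}|.
\]
Here $F_\gamma(P)=k'pa^*+(1-k'p)a^*/\rho$, while every $\gamma$-fair rule has
\[
a(h)\ge k'pa^*+(1-k'p)\max_ga_g(h)/\rho.
\]
So success implies $\max_ga_g(h)-a^*\le2\rho\nu\le4\nu$. That is, $H_g\le1/16$ in every hard group.

The divergence between $\mathrm{Ber}(1/2+\beta)$ and $\mathrm{Ber}(1/2-\beta)$ is $2\beta\ln\frac{1+2\beta}{1-2\beta}\le16\beta^2$. Put $\kappa=16\beta^2L=2^{14}\nu^2/L$.

First take $D'=1$. On success, rounding the values $h(x_{g,1})$ recovers all the bits. Lemma~\ref{lem:bits} gives $m\kappa\ge t/2$.

Next take $D'=D$ and uniform bits. Two tasks that differ in one bit have sample laws at divergence at most $m\kappa/D$. Pairing such tasks, as in Assouad's method, and using (T2) gives
\[
\E|h_S(x_{1,i})-\theta_{1,i}|\ge\tfrac14e^{-m\kappa/D}\qquad\text{for each }i.
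\]
On the other hand, $\E H_1\le1/16+\delta<1/8$. Hence $m\kappa\ge D\ln2$. The two choices of $D'$ together give $m\gtrsim(d+t)L/\nu^2$.

\textbf{Step 4: The last term.} Let $L'=\min\{L,\nu\}$ and $\Delta=9\gamma\nu$. If $L'<\Delta$, the last term of $\Phi$ is at most $9t/(\gamma\nu)$, which is covered by (\ref{eq:inherit}).

Otherwise, concentrate each hard group on $x_{g,0}$, labelled $1$ with an unknown probability $q_g\in\{L'-\Delta,\,L'\}$. These tasks lie in $\gP_L$ and have $F_\gamma(P)\le L'\le\nu$. On success, $a(h)\le2\nu$. All group costs are then at most $4\nu\le1/4$, and any two of them differ by at most $2\gamma\nu$.

Write $h_g=h(x_{g,0})$. Group $k$ is easy, so $a_k(h)=h_k$. For a hard group, (\ref{eq:point}) gives $h_g\le1/4$ and
\[
\Big|q_g-\frac{h_k-h_g}{1-2h_g}\Big|=\frac{|a_g(h)-a_k(h)|}{1-2h_g}\le4\gamma\nu<\frac\Delta2.
\]
So a successful output determines every $q_g$. By (T2), Lemma~\ref{lem:bits} applies with $\kappa=2\Delta^2/L'$, and yields $m\ge tL'/(324\gamma^2\nu^2)$.

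Steps 2--4 give $m\gtrsim\Phi$, which completes the proof.
\end{proof}

\end{document}
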